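\documentclass{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the redesign theorem for fixed-time systems, with two corrections to its statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-varying gains can force a perturbed system to settle before a deadline chosen by the user. Aldana-L\'opez, G\'omez-Guti\'errez, Angulo and Defoort gave a general redesign theorem of this kind, with hypotheses on an auxiliary system. Here we prove it with an integrating factor. The proof uses no time-scale lemma and differentiates neither the gain nor the inverse time map. It also shows that the printed statement needs two corrections. First, the auxiliary system must tolerate the disturbance bound multiplied by the design parameter $r$, which is no extra requirement if $r\leq1$. With this bound, the settling-time claim holds in full. Second, Lyapunov stability follows when the auxiliary settling time is bounded, but in general it holds if and only if the assumed decay is uniform as the initial state tends to zero. Counterexamples show that neither correction can be omitted.
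\end{abstract}

\begin{IEEEkeywords}
Fixed-time stability, prescribed-time, time-varying gains, online differentiators
\end{IEEEkeywords}

\section{Introduction}

Observers and controllers that work against a deadline call for fixed-time stability, preferably with an Upper Bound on the Settling Time (\textit{UBST}) that the user can choose. The main tools for obtaining it are homogeneity~\cite{Andrieu}, Lyapunov inequalities~\cite{Polyakov} and time-varying gains~\cite{Song,Holloway}. In the last class, \cite[Theorem~1]{Source} is notable because it admits disturbances, nonlinear correction terms and a wide family of gains.

The proof in~\cite{Source} has three stages. First, it rescales the state by powers of the gain and computes the new dynamics in the original time. Second, it changes the time variable, which requires differentiating the gain through the inverse of the time map. Finally, it invokes a time-scale lemma from~\cite{TimeScale}, where trajectories are treated as regular curves following~\cite{Pico}. The later works~\cite{FirstOrder,Redesign} specialize to exponential time maps and retain the framework of regular curves and a time-scale lemma.

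In this Note, we start from the auxiliary system instead. Each of its rows has an evident integrating factor, and multiplying by it produces the corresponding row of the redesigned system. The theorem is then read off from this identity. The intermediate dynamics, the derivative of the gain and the time-scale lemma all disappear, and uniqueness of solutions is not used. The scaling and the time map themselves are those of~\cite{Source}; see also~\cite[Remark~5]{Redesign} and the time-varying homogeneity of~\cite{Chitour}. Our contribution is the shorter argument and an exact account of what it yields.

That account differs from the printed theorem in two places, and in both the printed theorem is false. A factor $r$ is missing from the disturbance of the auxiliary system. Also, Lyapunov stability can fail when the auxiliary settling time is unbounded near the origin. We give a counterexample for each, and prove the theorem with these two corrections and no further restriction.

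Section~\ref{Sec:Main} recalls the redesign and states the theorem and the counterexamples. Section~\ref{Sec:Diff} records the consequence for differentiators, and Section~\ref{Sec:Conclusion} concludes. The proofs are in the appendix.

\vspace{0.3cm}
\noindent\textbf{Notation:} $\mathbb{R}_+=[0,\infty)$ and $\|\cdot\|$ is the Euclidean norm. A dot stands for $d/dt$ and a prime for $d/d\tau$. The matrix $A_0\in\mathbb{R}^{n\times n}$ has ones on its superdiagonal and zeros elsewhere. We write $D=[0,\ldots,0,1]^T$, $M=\diag(0,1,\ldots,n-1)$ and $\Lambda(k)=\diag(k,k^2,\ldots,k^n)$. The inverse function of $\psi$ is $\psi^{-1}$.

\section{Problem statement and main results}\label{Sec:Main}

We first fix the stability notions, then describe the redesign of~\cite{Source}, and then state the results.

\subsection{Fixed-time stability}\label{Sec:Defs}

Each system below has a measurable disturbance with a given bound. It also has a nonlinearity that depends only on the first coordinate, is locally bounded, and is continuous except possibly at zero. Solutions are those of Filippov~\cite{Filippov}: the equation holds almost everywhere, and at zero the nonlinearity may take any value in the convex hull of its limit values. At the initial and switching instants, where gains may be singular, a solution is only required to be continuous.

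A system started at time $t_0$ is \textit{Lyapunov stable} if for each $\varepsilon>0$ there is $a>0$ such that $\|x(t_0)\|\leq a$ implies $\|x(t)\|\leq\varepsilon$ for all $t\geq t_0$ and all disturbances. It is \textit{asymptotically stable} if, in addition, solutions exist from every initial state, and all of them extend to $[t_0,\infty)$ and tend to zero. The \textit{settling time} $T(x_0,t_0)\in[0,\infty]$ is the infimum of the $s\geq0$ such that every solution from $x_0$, under every disturbance, vanishes at $t_0+s$.

\begin{definition}
An asymptotically stable system is \textit{fixed-time stable} with \textit{UBST} $T_{\max}<\infty$ if $T(x_0,t_0)\leq T_{\max}$ for all $x_0$ and $t_0$.
\end{definition}

In an asymptotically stable system, the only solution starting at the origin is zero. Hence a solution that reaches the origin stays there. Otherwise, replacing its initial piece by zero would give a nonzero solution starting at the origin.

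\subsection{Problem statement}

Let $G:\mathbb{R}\to\mathbb{R}^n$ and $L\geq0$. The original system is
\begin{equation}\label{Eq:Orig}
\dot x=G(x_1)+A_0x+D\delta(t),\qquad|\delta(t)|\leq L.
\end{equation}

\begin{assumption}\label{As:G}
System~\eqref{Eq:Orig} is asymptotically stable.
\end{assumption}

Given a deadline $T_c>0$, the redesign uses a number $r>0$, a function $F=[f_1,\ldots,f_n]^T:\mathbb{R}\to\mathbb{R}^n$, and a density $\Phi$.

\begin{assumption}\label{As:Phi}
The function $\Phi:\mathbb{R}_+\to(0,\infty]$ has integral one. On $(0,\infty)$ it is finite, and either non-increasing or locally Lipschitz.
\end{assumption}

Put
\[
\rho(\tau)=\frac{1}{T_c\Phi(\tau)},\quad
\psi(\tau)=\int_0^\tau\frac{d\xi}{\rho(\xi)},\quad
\kappa=\rho\circ\psi^{-1},
\]
so that $\psi(\infty)=T_c$. The auxiliary system, started from $z(0)=z_0$, is
\begin{equation}\label{Eq:Aux}
z'+\frac{\rho'}{\rho}Mz=rF(z_1)+rA_0z+(r\rho)^{-n}D\hat\delta(\tau).
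\end{equation}
By the product rule, the $i$-th entry on the left is $\rho^{1-i}(\rho^{i-1}z_i)'$. This is also how we read it when $\rho$ is monotone but not absolutely continuous, so that $\rho'$ is only a measure.

\begin{assumption}\label{As:Aux}
For disturbances with $|\hat\delta(\tau)|\leq rL$:
\begin{itemize}
\item[(i)] system~\eqref{Eq:Aux} is asymptotically stable, and its settling time obeys $\mathcal T(z_0)\leq T_f$ for all $z_0$, where $T_f\in(0,\infty]$;
\item[(ii)] every solution satisfies $\rho(\tau)^{i-1}z_i(\tau)\to0$ as $\tau\to\infty$, for $i=1,\ldots,n$.
\end{itemize}
\end{assumption}

These are the assumptions of~\cite{Source}, except that the bound printed there is $|\hat\delta|\leq L$. The printed version implies ours whenever $r\leq1$ or $L=0$.

Let $\eta=\psi(T_f)/T_c\leq1$ and $t_1=t_0+\eta T_c$. The redesigned system, started from $y(t_0)=y_0$, is
\begin{equation}\label{Eq:New}
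\dot y=H(y_1,t,T_c)+A_0y+D\delta(t),\qquad|\delta(t)|\leq L,
\end{equation}
where
\[
H(y_1,t,T_c)=
\begin{cases}
\Lambda(r\kappa(t-t_0))F(y_1),&t_0\leq t<t_1,\\
G(y_1),&t\geq t_1.
\end{cases}
\]
The claim of~\cite[Theorem~1]{Source} is that~\eqref{Eq:New} is fixed-time stable with \textit{UBST} $\eta T_c$.

\subsection{Main results}

Define
\[
S(\tau)=\diag\big(1,\,r\rho(\tau),\,\ldots,\,(r\rho(\tau))^{n-1}\big),
\]
with $S(0)$ understood as the limit from the right, which exists and is invertible (Appendix~\ref{Ap:Prelim}). Assumption~\ref{As:Aux}-(ii) says that $S(\tau)z(\tau)\to0$.

\begin{theorem}\label{Th:Main}
Let Assumptions~\ref{As:G}--\ref{As:Aux} hold.
\begin{enumerate}
\item Solutions of~\eqref{Eq:New} exist on $[t_0,\infty)$, and all of them vanish for $t\geq t_0+\eta T_c$. More precisely,
\begin{equation}\label{Eq:T}
T(y_0,t_0)=\psi\big(\mathcal T(S(0)^{-1}y_0)\big)\leq\eta T_c.
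\end{equation}
\item If $T_f<\infty$, then~\eqref{Eq:New} is fixed-time stable with \textit{UBST} $\eta T_c$.
\item If $T_f=\infty$, the same conclusion holds if and only if, for each $\varepsilon>0$, there are $a>0$ and $b\in\mathbb{R}_+$ such that all solutions of~\eqref{Eq:Aux} satisfy
\begin{equation}\label{Eq:Unif}
\|S(\tau)z(\tau)\|\leq\varepsilon\quad\text{for }\|z_0\|\leq a,\ \tau\geq b.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{Ap:Main}.\end{proof}

The proof pairs the two systems one disturbance at a time. It is therefore unchanged if $a$ and $b$ may depend on the disturbance, both in~\eqref{Eq:Unif} and in the definition of stability.

When $T_f=\infty$, the vanishing of $y$ from $t_1$ onward uses only Assumptions~\ref{As:G}, \ref{As:Phi} and~\ref{As:Aux}-(ii), and the existence of the auxiliary solutions for all $\tau\geq0$. This matters for linear $F$ with $L>0$, a case considered in~\cite{Source} where the origin is not an equilibrium of~\eqref{Eq:Aux}.

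In the usual situations, the condition in item~3 is automatic.

\begin{proposition}\label{Pr:Auto}
Under Assumptions~\ref{As:Phi} and~\ref{As:Aux}, condition~\eqref{Eq:Unif} holds if $\mathcal T$ is bounded near the origin, or if $n=1$, or if $F$ is linear and $L=0$.
\end{proposition}
\begin{proof}See Appendix~\ref{Ap:Props}.\end{proof}

\subsection{Examples: the two corrections cannot be omitted}

The next two results play no role in the proof of Theorem~\ref{Th:Main}. They show that the printed statement fails at both points where ours departs from it. The first concerns the disturbance bound.

\begin{proposition}\label{Pr:r}
There are data with $n=1$, $r>1$ and $T_f<\infty$ that satisfy Assumptions~\ref{As:G}--\ref{As:Aux} with the bound $|\hat\delta|\leq L$ in place of $|\hat\delta|\leq rL$, and for which $\eta T_c$ is not a \textit{UBST} of~\eqref{Eq:New}.
\end{proposition}
\begin{proof}See Appendix~\ref{Ap:Props}.\end{proof}

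The nonlinear designs in~\cite{Source} take $r=1$, so this correction does not affect them. The second result concerns Lyapunov stability.

\begin{proposition}\label{Pr:Unstable}
There are data with $n=2$, $r=1$, $L=0$, $T_f=\infty$, $\rho(\tau)=e^\tau$ and $F$ globally Lipschitz that satisfy Assumptions~\ref{As:G}--\ref{As:Aux}, and for which~\eqref{Eq:New} is not Lyapunov stable.
\end{proposition}
\begin{proof}See Appendix~\ref{Ap:Props}.\end{proof}

For a related design, unbounded gains are known to rule out stability that is uniform in time, because errors introduced just before the deadline are amplified~\cite[Proposition~1]{Redesign}. In Proposition~\ref{Pr:Unstable}, by contrast, the small error is introduced at $t_0$. The construction lets small solutions linger for a long time. It was suggested by the example in~\cite{Bhat} of a settling time that is unbounded near the origin.

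\section{Application to online differentiators}\label{Sec:Diff}

Item~1 of Theorem~\ref{Th:Main} recovers the exactness of the differentiators in~\cite[Corollary~3]{Source}, with no need for~\eqref{Eq:Unif}. We state the version without a filter.

\begin{corollary}
Let Assumptions~\ref{As:G}--\ref{As:Aux} hold, and let $\sigma(t)$ be a signal whose derivative $\sigma^{(n-1)}$ is Lipschitz with constant $L$. Then every solution of
\[
\dot v=H(v_1-\sigma(t),t,T_c)+A_0v
\]
satisfies $v_i(t)=\sigma^{(i-1)}(t)$ for $t\geq t_0+\eta T_c$ and $i=1,\ldots,n$.
\end{corollary}

Indeed, the errors $y_i=v_i-\sigma^{(i-1)}$ solve~\eqref{Eq:New} with $\delta=-\sigma^{(n)}$.

\section{Conclusion}\label{Sec:Conclusion}

Until the switching instant, the redesigned system of~\cite{Source} is the auxiliary system multiplied by an integrating factor and read in a different time variable. With the auxiliary disturbance bound $rL$, this identity gives the exact settling time. It also gives fixed-time stability when $T_f<\infty$, and a necessary and sufficient condition for it when $T_f=\infty$. The argument does not help in verifying Assumption~\ref{As:Aux} for a particular $F$, which remains the main task in a design.

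\appendix

\subsection{Preliminaries on irregular gains}\label{Ap:Prelim}

We use two facts. Both are evident if $\rho$ is positive and continuous on $\mathbb{R}_+$, as in all the examples of~\cite{Source}.

First, the substitution $t=t_0+\psi(\tau)$ and its inverse obey the chain rule almost everywhere. Indeed, under Assumption~\ref{As:Phi}, $\rho$ and $1/\rho$ are bounded on compact subsets of $(0,\infty)$. So $\psi$ is locally bi-Lipschitz there, and it preserves null sets and local absolute continuity.

Second, $S$ is invertible and locally bounded on $\mathbb{R}_+$. Only the limit at $\tau=0$ for $n\geq2$ needs checking. Assumption~\ref{As:Aux} provides a solution with $\hat\delta=0$ and $z_2(0)\neq0$. By the second row of~\eqref{Eq:Aux}, $(\log|\rho z_2|)'=r(f_2(z_1)+z_3)/z_2$, where $z_3=0$ if $n=2$. This is bounded near zero, so $\rho z_2$, and hence $\rho$, has a finite nonzero limit there.

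\subsection{Proof of the main theorem}\label{Ap:Main}

\begin{proof}[Proof of Theorem~\ref{Th:Main}]
Write $k=r\rho(\tau)$ and $w=Sz$, that is, $w_i=k^{i-1}z_i$, and set $w_{n+1}=\hat\delta/r$. Multiplying row $i$ of~\eqref{Eq:Aux} by $\rho k^{i-1}$ gives
\begin{equation}\label{Eq:Key}
\rho\,w_i'=k^if_i(w_1)+w_{i+1},\qquad i=1,\ldots,n.
\end{equation}
For $t=t_0+\psi(\tau)$ we have $\rho\,d/d\tau=d/dt$ and $k=r\kappa(t-t_0)$. Thus~\eqref{Eq:Key} on $[0,T_f)$ is~\eqref{Eq:New} on $[t_0,t_1)$, with $\delta=\hat\delta/r$. The steps are reversible, and $F$ has the same Filippov values in both systems because $w_1=z_1$. So the solutions on these intervals correspond one to one through
\begin{equation}\label{Eq:Pair}
y(t_0+\psi(\tau))=S(\tau)z(\tau).
\end{equation}

As $\tau\to T_f$, the right side tends to zero: by Assumption~\ref{As:Aux}-(ii) if $T_f=\infty$, and because $z$ vanishes on $[T_f,\infty)$ otherwise. Hence $y$ reaches the origin at $t_1$, and Assumption~\ref{As:G} keeps it there. In particular, \eqref{Eq:Pair} holds for all $\tau\geq0$. Since $S$ is invertible, \eqref{Eq:T} follows, and item~1 is proved.

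Only Lyapunov stability remains. By~\eqref{Eq:Pair}, it means that~\eqref{Eq:Unif} can be met with $b=0$. This is equivalent to meeting it with some finite $b$, because on $[0,b]$ the matrix $S$ is bounded and, by Assumption~\ref{As:Aux}-(i), $z$ is uniformly small when $z_0$ is small. This proves item~3. For item~2, take $b=T_f$.
\end{proof}

\subsection{Proof of the Propositions}\label{Ap:Props}

\begin{proof}[Proof of Proposition~\ref{Pr:Auto}]
If $\mathcal T\leq b$ near the origin, then $z(\tau)=0$ for $\tau\geq b$ and small $z_0$. If $n=1$, then $S=1$ and~\eqref{Eq:Unif} follows from the stability of~\eqref{Eq:Aux}. If $F$ is linear and $L=0$, then $S(\tau)z(\tau)=X(\tau)z_0$ for a matrix $X$ whose columns tend to zero by Assumption~\ref{As:Aux}-(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pr:r}]
Take $T_c=1$, $\rho=e^\tau$, $r=L=20$, $G(s)=-21\sign s$ and $F(s)=-\frac1{10}(1+s^2)\sign s$. Assumptions~\ref{As:G} and~\ref{As:Phi} hold, and~\eqref{Eq:Aux} is
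\[
z'=-2(1+z^2)\sign z+e^{-\tau}\hat\delta/20.
\]
For $|\hat\delta|\leq20$ and $z\neq0$ we get $(\arctan|z|)'\leq-1$. So Assumption~\ref{As:Aux} holds for this bound, with $T_f=\pi/2$.

On $[t_0,t_1)$ we have $\kappa<e^{\pi/2}<5$. With $\delta\equiv20$, system~\eqref{Eq:New} is $\dot y=20-2\kappa(1+y^2)\sign y$ on this interval, and $\dot y>0$ at $y=1$. The solution from $y_0=1$ therefore satisfies $y\geq1$ on $[t_0,t_1]$, so $T(1,t_0)>\eta T_c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pr:Unstable}]
Take $T_c=1$ and $G(s)=-[2s,\ s]^T$, so that Assumptions~\ref{As:G} and~\ref{As:Phi} hold. Let $s_j=2^{-j}$ and $I_j=[0.99s_j,s_j]$ for $j\geq1$. Let $\chi:\mathbb{R}\to[0,1]$ equal one on each $I_j$, vanish outside the intervals $(0.98s_j,1.01s_j)$, and interpolate linearly in between. Define
\begin{gather*}
h(s)=\chi(s)(49s-s^2),\qquad g(s)=49s-h(s),\\
F(s)=[-13s,\ \ 13s-g(s)]^T.
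\end{gather*}
The slopes of $\chi$ near $s_j$ are at most $100/s_j$ in size, so $F$ is globally Lipschitz. Also $0<g(s)/s\leq49$ for $s\neq0$, and $g(s)=s^2$ on $I_j$. For $s>0$, the function $P(s)=2\int_0^sh$ satisfies
\begin{equation}\label{Eq:P}
0\leq P(s)\leq49(1.01^2-0.98^2)\sum_{0.98s_j<s}s_j^2\leq5s^2.
\end{equation}
In the coordinates $x=z_1$ and $p=13z_1-z_2$, system~\eqref{Eq:Aux} is
\begin{equation}\label{Eq:Osc}
x'=-p,\qquad p'=g(x)-14p.
\end{equation}

\textit{Assumption~\ref{As:Aux}-(i).} The function $V=p^2/2+\int_0^xg$ is positive definite and radially unbounded, and $V'=-14p^2$. Only the zero solution stays in $\{p=0\}$. LaSalle's principle~\cite{Khalil} gives asymptotic stability.

\textit{Assumption~\ref{As:Aux}-(ii).} It suffices to show that $x=O(e^{-2\tau})$ along each solution. Then~\eqref{Eq:Osc} gives $p=O(e^{-2\tau})$, so $e^\tau z_2\to0$.

For $x\leq0$ the system is linear with double eigenvalue $-7$. A solution that reaches $x=0$ from $x>0$ at time $\tau_*$ continues as $x=-p(\tau_*)(\tau-\tau_*)e^{-7(\tau-\tau_*)}\leq0$. So either $x\leq0$ eventually, in which case the bound is clear, or $x>0$ eventually.

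In the second case $e^{14\tau}p$ is eventually increasing. Since $x\to0$, it follows that $x>0$ and $p>0$ from some time on. From that time, consider $W=p^2-4x^2-P(x)$, for which
\[
W'=2p(53x-14p).
\]
Wherever $W\leq0$, \eqref{Eq:P} gives $p\leq3x$, and so
\[
W'\geq22px=-(11x^2)'>0.
\]
If $W\leq0$ held forever, then $W+11x^2\geq2x^2$ would be positive and non-decreasing, although it tends to zero. Hence $W$ becomes positive. It stays positive because $W'>0$ at $W=0$. Thereafter $-x'=p>2x$, which gives the bound.

\textit{Instability.} Start from $y_0=z_0=[s_j,\ 13s_j]^T$, that is, $x=s_j$ and $p=0$. While $x\in I_j$, \eqref{Eq:Osc} gives $0\leq p\leq s_j^2/14$. Thus $x$ remains in $I_j$ at least until $\tau_j=0.14/s_j$. By~\eqref{Eq:Pair},
\[
y_2(t_0+\psi(\tau_j))=e^{\tau_j}\big(13x(\tau_j)-p(\tau_j)\big)\geq12s_je^{0.14/s_j}.
\]
As $j\to\infty$, this tends to infinity while $y_0\to0$.
\end{proof}

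\end{document}
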